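# Optimization Cannot Replace Sampling in Black-Box Functional Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Skolem function for a Boolean specification selects a valid output for every input that has one. Juba and Meel showed that if some Skolem function has a small image, then synthesis is possible in polynomial time using two resources: an NP oracle and random hashing. They also showed that the first resource is necessary. We ask about the second. Can the randomness be removed if the SAT solver is upgraded to an optimizer?

We prove that it cannot, for algorithms that use the specification as a black box. Give a deterministic algorithm an oracle that returns an arbitrary maximal element of any strict partial order that the algorithm defines from the specification. The algorithm still needs time $2^{\Omega(n)}$ on specifications with $n$ inputs and $n$ outputs that have a *constant* Skolem function. The hard specifications ask for an output that a majority of three hidden rankings prefer to the input. Two rankings already defeat an oracle for linear orders. As a consequence, relative to an oracle, the class $\mathsf{L_2P}$ of Korten and Pitassi is strictly smaller than the symmetric alternation class $\mathsf{S_2P}$.

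## 1 Introduction

Functional synthesis turns a description of acceptable behavior into a circuit with that behavior. Its input is a Boolean specification $F(X,Y)$ over inputs $X$ and outputs $Y$. Its goal is a *Skolem function* $\Psi$, meaning that $F(X,\Psi(X))$ is equivalent to $\exists Y\,F(X,Y)$.

Juba and Meel (2025) began a theoretical study of SAT-based synthesis. Their main positive result concerns specifications that have a Skolem function taking only $k$ values. For these, a randomized algorithm with an NP oracle finds a Skolem function in time polynomial in $k$ and the size of the specification. The algorithm treats $F$ as a black box: its queries combine copies of $F$ with random hash constraints.

They show that NP-hardness makes the oracle unavoidable, but they do not examine the hashing. Practice suggests a possible substitute. Tools such as Manthan (Golia, Roy, and Meel 2020) call a MaxSAT solver as well as a sampler. In place of a *random* witness or counterexample, one could ask for a *best* one, under a suitably clever objective.

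Theory gives this idea some support. Optimizing over a linear order with efficient comparisons is enough to construct hard truth tables (Korten and Pitassi 2024) and to simulate Merlin–Arthur protocols (Hirsch and Volkovich 2025). We nevertheless show that no transitive notion of "best" suffices for black-box synthesis, even when $k=1$. Our contributions are:

1. We prove that deterministic black-box synthesis needs time more than $2^{n/15}$ on specifications with a constant Skolem function, even with an oracle that returns an arbitrary maximal element of any partial order (Theorem 2). The bound also holds for specifications in which every input has an output. It implies that a polynomial-time black-box algorithm with this oracle needs $\Omega(n)$ random bits (Corollary 1).

2. We obtain a black-box hierarchy of oracles from one family of specifications: "output a string that a majority of $d$ hidden rankings prefer to the input."

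   | Rankings | Exponentially hard with | Easy with |
   |---|---|---|
   | $d=1$ | orders that are valid for every $F$, including SAT and MaxSAT calls | one linear-order query |
   | $d=2$ | the above and all linear orders | one partial-order query |
   | $d=3$ | all partial orders | an NP oracle and randomness |

3. We construct an oracle relative to which $\mathsf{L_2P}\ne\mathsf{S_2P}$ (Theorem 4). To our knowledge, no such oracle was known. The separation holds for both definitions of $\mathsf{L_2P}$ in the literature. A second oracle separates those two definitions from each other.

The black-box restriction cannot be dropped without proving $\mathsf P\ne\mathsf{NP}$. If $\mathsf P=\mathsf{NP}$, a constant Skolem function can be found in polynomial time whenever one exists.

Section 2 defines the model, and Section 3 reviews earlier work. Section 4 proves the lower bounds. Section 5 gives the upper bounds in the table and the consequences for complexity classes, and Section 6 concludes.

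## 2 Preliminaries

We write $U=\{0,1\}^n$. The specifications in our lower bounds are functions $F:U\times U\to\{0,1\}$. A function $\Psi:U\to U$ is a Skolem function for $F$ if $F(x,\Psi(x))=1$ whenever $F(x,y)=1$ for some $y$. As in Juba and Meel's setting, some inputs may have no valid output.

### 2.1 Optimization Oracles

**Definition 1.** A *query* consists of a set $\{0,1\}^\ell$ of *candidates* and a circuit with $F$-gates that decides a relation $\sigma\sqsubset\tau$ on candidates. One evaluation of this circuit is a *comparison*. A candidate $\sigma$ is *maximal* if no $\tau$ satisfies $\sigma\sqsubset\tau$. There are three types of query.

- A *robust* query must define a strict partial order for every function $F$. A valid answer is any maximal candidate.
- A *linear* query may define any relation. If the relation is a strict linear order, the valid answer is its greatest candidate. Otherwise a valid answer is any violation of irreflexivity, transitivity, or totality.
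- A *partial* query may define any relation. If the relation is a strict partial order, a valid answer is any maximal candidate. Otherwise a valid answer is any violation of irreflexivity or transitivity.

A query is robust whenever it computes a score for each candidate separately and compares the scores in a fixed partial order. This covers weighted MaxSAT, lexicographic optimization, maximal satisfiable subsets, and Pareto optimization, with constraints and objectives built from copies of $F$.

It also covers SAT calls. Given a circuit $G$ with $F$-gates, order the assignments $z$ lexicographically by $(G(z),z)$. The greatest assignment satisfies $G$ if any assignment does. A second query, on two candidates, reveals the value of $G$ there. A direct evaluation of $F$ is handled in the same way.

**Definition 2.** A *black-box synthesis algorithm of cost $t$* learns about $F$ only through at most $t$ adaptive queries. Each query has candidates of at most $t$ bits and at most $t$ $F$-gates. The output is a circuit with at most $t$ $F$-gates. The algorithm is *correct on $F$* if this circuit is a Skolem function for $F$, whichever valid answers the algorithm receives.

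All other computation is free, and the algorithm may be nonuniform. A lower bound on cost is therefore also a lower bound on running time. Methods that inspect the gates or clauses of $F$ are outside the model.

### 2.2 Down-Closed Families

A family of subsets of $U$ is *down-closed* if it contains every subset of each of its members. We use one correlation inequality.

**Theorem 1 (Harris 1960).** *Let $\mu$ be the distribution of a random subset of $U$ that contains each element independently with probability $\eta$. If $\mathcal A$ and $\mathcal B$ are down-closed, then $\mu(\mathcal A\cap\mathcal B)\ge\mu(\mathcal A)\mu(\mathcal B)$.*

## 3 Background

We first recall how sampling and counting enter the known algorithms. We then review what is known about optimization oracles.

### 3.1 Synthesis by Sampling and Counting

Bshouty et al. (1996) learn circuits by using an NP oracle to sample hypotheses that agree with all earlier counterexamples. Related sampling arguments give Cai's (2007) inclusion $\mathsf{S_2P}\subseteq\mathsf{ZPP^{NP}}$, the algorithm of Fortnow et al. (2008) for succinct zero-sum games, and the synthesis algorithms of Juba and Meel.

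Some stronger oracles do remove the randomness. Chakaravarthy and Roy (2011) use an oracle for Arthur–Merlin promise problems. Hirsch and Volkovich (2026, Lemma 6.1) use only approximate model counting. In our terms, their deterministic algorithm finds a Skolem function of polynomial image size whenever a constant Skolem function exists. Our results show that optimization cannot take the place of counting in such a black-box algorithm.

### 3.2 Ordering Principles and Symmetric Alternation

A language is in $\mathsf{S_2P}$ if a polynomial-time verifier can decide it from simultaneous messages sent by two competing provers. The prover who is right must have a message that wins against every message of the other (Canetti 1996; Russell and Sundaram 1998).

Li (2024) gave a symmetric alternation algorithm for range avoidance, the problem of finding a string outside the range of a length-increasing circuit. Korten and Pitassi (2024) sharpened this to a reduction to the *linear ordering principle*. Their search problem is Turing-equivalent to answering our linear queries.

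They also introduced the class $\mathsf{L_2P}\subseteq\mathsf{S_2P}$. A language is in $\mathsf{L_2P}$ if each input determines a linear order on strings of polynomial length, with polynomial-time comparisons, such that the first bit of its least element gives the answer. We write $\mathsf{P^{LOP}}$ for the languages decidable in polynomial time with linear queries, so $\mathsf{L_2P}\subseteq\mathsf{P^{LOP}}$. Korten and Pitassi state that these two classes coincide. Hirsch and Volkovich (2026, Remark 2.8) do not rely on that equivalence, and neither do we.

The closest earlier lower bounds concern finding extreme elements of orders with weaker resources. Chiari and Krajíček (1998) consider NP queries. Atserias and Thapen (2014) consider the surjective weak pigeonhole principle in bounded arithmetic. Korten and Pitassi prove a black-box lower bound that does apply to linear queries, but it concerns strong range avoidance, for which no randomized polynomial-time NP-oracle algorithm is known.

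Our problem has such an algorithm. Fixing its best random seed shows that no fixed distribution on specifications is hard, so our adversary must be adaptive. The proof uses a potential in the style of weighted majority (Littlestone and Warmuth 1994). It also uses the distinction between spread distributions and cheaply covered families from work on sunflowers and thresholds (Alweiss et al. 2021; Frankston et al. 2021). No theorem from these three papers is needed.

## 4 Limitations of Optimization-Based Approaches

We define the hard specifications and then build an adversary that constructs them from the bottom up. The adversary must settle every optimization query while keeping the freedom to put a new string at the top.

### 4.1 Majority Specifications

**Definition 3.** Let $d\in\{1,2,3\}$. Given $d$ linear orders on $U$, called *rankings*, set
$$F(x,y)=1\iff\text{more than } d/2 \text{ of the rankings place } y \text{ strictly above } x.$$
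The family $\mathcal M_d^n$ consists of the specifications obtained when one string $y^*$, the *winner*, is at the top of all $d$ rankings.

For $F\in\mathcal M_d^n$ we have $F(x,y^*)=1$ for all $x\ne y^*$, and $F(y^*,y)=0$ for all $y$. Hence the constant function $y^*$ is a Skolem function.

Call a query *permitted for $d$* if it is robust, or if it is linear and $d\ge2$, or if it is partial and $d=3$.

**Theorem 2.** *Let $d\in\{1,2,3\}$ and let $n$ be sufficiently large. Every deterministic black-box synthesis algorithm that uses only queries permitted for $d$, and is correct on all of $\mathcal M_d^n$, has cost greater than $2^{n/15}$.*

For the rest of this section, fix $d$ and set
$$q=\lfloor 2^{n/14}\rfloor,\qquad \lambda=\frac1{200q^4},\qquad \theta=\frac{\lambda^2}{1000q},\qquad \eta=\frac{\theta}{3q}.$$
Let $\mu$ be the distribution in Theorem 1 with this value of $\eta$.

A computation *touches* $x$ and $y$ when it evaluates $F(x,y)$. A query is *small* if it has at most $2^q$ candidates and, for every $F$, each comparison touches at most $q$ strings.

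### 4.2 Large Families

The adversary keeps a down-closed family $\mathcal D$, whose members are the sets of strings that it may still move to the top. For $K\subseteq U$, write
$$\mathcal D/K=\{Z\subseteq U: Z\cup K\in\mathcal D\}.$$
Observe that $\mathcal D/K\subseteq\mathcal D$.

**Definition 4.** A nonempty down-closed family $\mathcal D$ is *$b$-large* if
$$\mu(\mathcal D/K)\ge 2^{-b-(n+1)|K|}\qquad\text{for every }K\in\mathcal D.$$

**Lemma 1.** *Let $\mathcal D$ be $b$-large.*

1. *If $K\in\mathcal D$, then $\mathcal D/K$ is $(b+(n+1)|K|)$-large.*
2. *If a family $\mathcal H$ satisfies $\sum_{J\in\mathcal H}\eta^{|J|}\le1/2$, then some $(b+3)$-large family $\mathcal D'\subseteq\mathcal D$ contains no member of $\mathcal H$.*
3. *If $S\subseteq U$ and $|S|>b/\eta$, then $\{v\}\in\mathcal D$ for some $v\in S$.*

*Proof.* Part 1 follows from $(\mathcal D/K)/K'=\mathcal D/(K\cup K')$.

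For part 2, taking $K=\emptyset$ in the definition gives $\mu(\mathcal D)\ge2^{-b}$. The sets that include no member of $\mathcal H$ form a down-closed family of measure at least $1/2$, by a union bound. Let $\mathcal D'$ be its intersection with $\mathcal D$. Theorem 1 gives $\mu(\mathcal D')\ge2^{-b-1}$.

While some $K\in\mathcal D'$ has $\mu(\mathcal D'/K)<2^{-b-3-(n+1)|K|}$, delete $K$ and all its supersets from $\mathcal D'$. This keeps the family down-closed and removes measure $\eta^{|K|}\mu(\mathcal D'/K)$. Each $K$ is chosen at most once, so the total measure removed is at most
$$2^{-b-3}\sum_{K\subseteq U}2^{-(n+1)|K|}=2^{-b-3}\bigl(1+2^{-n-1}\bigr)^{2^n}<2^{-b-2}.$$
The final family is therefore nonempty, and it is $(b+3)$-large.

For part 3, suppose there is no such $v$. Then every member of $\mathcal D$ avoids $S$, and $\mu(\mathcal D)\le(1-\eta)^{|S|}<2^{-b}$, a contradiction. ∎

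### 4.3 Profiles and Positions

A *profile* is a subset of $U$ together with $d$ linear orders on that subset. In expressions such as $|K|$, $K\cap A$, and $K\in\mathcal D$, a profile stands for its underlying set. For disjoint profiles $W$ and $K$, the profile $W\cdot K$ places all of $K$ above all of $W$ in each order.

A profile $W$ determines $d$ rankings of $U$: in each one, the strings outside $W$ go below $W$ in lexicographic order. We write $F_W$ for the resulting majority specification. A comparison *in $W$* is a comparison evaluated using $F_W$.

The value $F_W(x,y)$ depends only on the restriction of $W$ to $\{x,y\}$. This gives a fact that we call *locality*: deleting from a profile strings that a computation does not touch leaves the computation unchanged.

The next lemma says that a fixed comparison has few ways to discover additional strings.

**Lemma 2.** *Fix two candidates of a small query, disjoint profiles $W$ and $J$, and an integer $l\ge0$. There are at most $q^{4l}$ profiles $K$, disjoint from $W$, such that*

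- *$J$ is a restriction of $K$ and $|K|=|J|+l$, and*
- *the comparison of the two candidates in $W\cdot K$ touches every string of $K$.*

*Proof.* Any such $K$ has $|K|\le q$. List the strings $v_1,\dots,v_l$ of $K\setminus J$ in the order in which they are first touched. Let $K_i$ be the restriction of $K$ to $J\cup\{v_1,\dots,v_i\}$.

The computations in $W\cdot K_i$ and $W\cdot K$ agree until they first request a value of $F$ involving a string of $K\setminus K_i$. That request involves $v_{i+1}$. Thus $v_{i+1}$ is among the at most $q$ strings touched in $W\cdot K_i$. There are at most $q^d\le q^3$ ways to insert it into the $d$ orders. Given $K_i$, there are therefore at most $q^4$ choices for $K_{i+1}$. ∎

**Definition 5.** A *position* is a pair $(W,\mathcal D)$, where $W$ is a profile and $\mathcal D$ is a nonempty down-closed family of sets disjoint from $W$. It is *$b$-large* if $\mathcal D$ is. Its *extensions* are the profiles $W\cdot K$ with $K\in\mathcal D$, where the orders on $K$ are arbitrary. One position *refines* another if each of its extensions is an extension of the other.

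**Lemma 3.** *Let $W\cdot K$ be an extension of a $b$-large position $(W,\mathcal D)$. Let $T\subseteq U$ have size at most $3q$, and let $A$ be the restriction of $K$ to $T$. There is a $(b+3q(n+1)+3)$-large refinement $(W\cdot A,\mathcal D')$ with $\mathcal D'\subseteq\mathcal D/A$, such that the specification of each of its extensions agrees with $F_{W\cdot K}$ on $T\times T$.*

*Proof.* Pass to $\mathcal D/A$ by Lemma 1(1). Then apply Lemma 1(2) to the singletons of $T$, which is possible because $3q\eta\le1/2$. Every member of the resulting family $\mathcal D'$ avoids both $W$ and $T$. Each new extension $W\cdot A\cdot K'$ is an old extension, since $A\cup K'\in\mathcal D$. It has the same restriction to $T$ as $W\cdot K$. ∎

We call this operation *pinning $T$ according to $W\cdot K$*.

### 4.4 Answering One Query

The following lemma is the core of the proof.

**Lemma 4.** *Given a $b$-large position and a small query permitted for $d$, there are a $(b+O(nq^2\log q))$-large refinement and a single answer that is valid in all extensions of that refinement.*

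*Proof.* We either fix a violation or improve a current candidate until no extension can beat it.

**Step 1: Violations.** Suppose that in some extension the relation $\sqsubset$ violates an axiom required by its type. At most three comparisons witness this. Pin the strings they touch according to that extension, and answer with the violation.

From now on, assume that $\sqsubset$ is a strict partial order in every extension, and a strict linear order if the query is linear. Refinement preserves this assumption.

**Step 2: The potential.** We maintain a position $(W,\mathcal D)$ and a candidate $\sigma$, initially arbitrary. A *challenger* is a pair $(\tau,K)$, consisting of a candidate and a profile $K\in\mathcal D$, such that

- $\sigma\sqsubset\tau$ holds in $W\cdot K$, and
- this comparison touches every string of $K$.

If $\sigma\sqsubset\tau$ holds in any extension, then locality yields a challenger. So once there are no challengers, $\sigma$ is maximal in every extension and is the required answer. Define
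$$\Phi=\sum_{\text{challengers }(\tau,K)}\lambda^{|K|}.$$
Since $q^4\lambda=1/200$, Lemma 2 with $J=\emptyset$ gives $\Phi\le2^{q+1}$. If a challenger exists, then $\Phi\ge\lambda^q$. We will show that in this case some move reduces $\Phi$ to at most $\frac{39}{40}\Phi$.

**Step 3: Heavy sets.** Let $\nu$ be the distribution that chooses the challenger $(\tau,K)$ with probability $\lambda^{|K|}/\Phi$. A nonempty set $J$ is *heavy* if
$$\Pr_\nu[J\subseteq K]>\theta^{|J|}.$$
A challenger is *light* if its profile includes no heavy set.

The profile of a challenger has at most $q^j$ subsets of size $j$. Hence there are at most $(q/\theta)^j$ heavy sets of size $j$, and
$$\sum_{J\text{ heavy}}\eta^{|J|}\le\sum_{j\ge1}3^{-j}=\frac12.\tag{1}$$

**Step 4: The effect of adding strings.** Adding strings to $W$ can create new challengers, so we must bound their weight.

Consider a refinement $(W\cdot A,\mathcal D')$ with $\mathcal D'\subseteq\mathcal D/A$, together with a new current candidate $\sigma'$. Assume that

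- as a set, $A=B_1\cup B_2$, where $B_1$ and $B_2$ are profiles of light challengers, possibly equal, and
- either $\sigma'=\sigma$, or $\sigma\sqsubset\sigma'$ holds in every extension of the refinement.

Let $s$ be the probability that a challenger $(\tau,K)$ drawn from $\nu$ satisfies
$$K\cap A=\emptyset,\qquad A\cup K\in\mathcal D,\qquad \sigma'\sqsubset\tau\text{ in }W\cdot A\cdot K.\tag{2}$$
We claim that the new potential satisfies
$$\Phi'\le\left(s+\tfrac1{40}\right)\Phi.\tag{3}$$

Let $(\tau,K')$ be a new challenger. By transitivity, $\sigma\sqsubset\tau$ holds in $W\cdot A\cdot K'$. Let $K$ be the restriction of $A\cdot K'$ to the strings touched by this last comparison. By locality, $(\tau,K)$ is an old challenger. Call it the *parent* of $(\tau,K')$.

Fix an old challenger $(\tau,K)$, and let $J$ be the restriction of $K$ to the strings outside $A$. The profile of each child has $J$ as a restriction. Apply Lemma 2 to the comparison of $\sigma'$ with $\tau$, using $W\cdot A$ as the base profile. The children with $|J|+l$ strings have total weight at most $\lambda^{|J|}200^{-l}$.

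If $K\cap A=\emptyset$, then $J=K$. The only possible child with $l=0$ is $(\tau,K)$ itself, and it requires (2). The other children have total weight at most $\lambda^{|K|}/199$. If $K\cap A\ne\emptyset$, all children together have weight at most $2\lambda^{|K|-|K\cap A|}$. Therefore
$$\frac{\Phi'}{\Phi}\le s+\frac1{199}+2\,\mathbb E_\nu\!\left[\lambda^{-|K\cap A|}\,\mathbf 1_{K\cap A\ne\emptyset}\right].$$

For at least one $i\in\{1,2\}$ we have $|K\cap A|\le2|K\cap B_i|$. Since neither $B_i$ includes a heavy set, the expectation is at most
$$\sum_{i=1}^2\ \sum_{\emptyset\ne I\subseteq B_i}\lambda^{-2|I|}\Pr_\nu[I\subseteq K]\ \le\ 2\left((1+\theta/\lambda^2)^q-1\right)\ \le\ 2\left(e^{1/1000}-1\right).$$
As $1/199+4(e^{1/1000}-1)<1/40$, this proves (3).

**Step 5: Three moves.** Say that a challenger $(\tau,K)$ *overtakes* a challenger $(\sigma',A)$ if (2) holds. We make any one of the following moves that is available.

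- **Move (a).** Suppose that a $\nu$-random challenger fails to be light with probability at least $1/20$. Exclude all heavy sets from $\mathcal D$, using (1) and Lemma 1(2), and keep $W$ and $\sigma$. Every remaining challenger is an old light challenger, so $\Phi'\le\frac{19}{20}\Phi$.

- **Move (b).** Suppose that for some light challenger $(\sigma',A)$, a $\nu$-random challenger fails to overtake it with probability at least $1/20$. Pin, according to $W\cdot A$, the strings touched by the comparison $\sigma\sqsubset\sigma'$. These include all of $A$. Make $\sigma'$ the current candidate. Then (3) applies with $s\le19/20$.

- **Move (c).** Suppose that two light challengers have disjoint profiles $B_1,B_2$ with $B_1\cup B_2\in\mathcal D$, and that
$$\Pr_\nu[B_1\cup B_2\cup K\notin\mathcal D]\ge1/20.$$
Pin $B_1\cup B_2$ according to $W\cdot B_1\cdot B_2$, and keep $\sigma$. Again (3) applies with $s\le19/20$.

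In each case $\Phi'\le\frac{39}{40}\Phi$.

**Step 6: Some move is available.** Suppose that challengers exist but no move is available. Draw $(\sigma_i,A_i)$ independently from $\nu$ for $i=1,2,3$. We will rearrange their profiles to produce a cycle in $\sqsubset$.

We need notation for these rearrangements. In a bracket such as $[A_1A_2\mid A_2A_1]$, the $r$th entry lists the blocks from bottom to top in the $r$th order. Each block keeps its own $r$th order internally.

For $i\ne j$ with $A_i$ and $A_j$ disjoint, let $T_{ij}$ be the set of strings touched when $\sigma_i\sqsubset\sigma_j$ is evaluated in $W\cdot A_i\cdot A_j$. If $d=2$, also include the strings touched when it is evaluated in $W\cdot[A_iA_j\mid A_jA_i]$. Thus $|T_{ij}|\le2q$.

With positive probability, all of the following hold:

1. All three challengers are light.
2. Each overtakes each of the other two.
3. $A_1\cup A_2\cup A_3\in\mathcal D$.
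4. $A_k\cap T_{ij}=\emptyset$ whenever $\{i,j,k\}=\{1,2,3\}$.

To see this, bound the probability that each condition is the first to fail. Because moves (a), (b), and (c) are unavailable, the first three probabilities are at most $3/20$, $6/20$, and $1/20$. For the fourth, a fixed string belongs to the profile of a light challenger with $\nu$-probability at most $\theta$. Since $A_k$ is independent of $T_{ij}$, that probability is at most $12q\theta<1/2$. Fix a triple satisfying all four conditions.

Obtain $F^\circ$ from $F_{W\cdot A_1\cdot A_2\cdot A_3}$ by reversing the relation between $A_1$ and $A_3$, so that every string of $A_1$ is preferred to every string of $A_3$. For each
$$(i,j,k)\in\{(1,2,3),(2,3,1),(3,1,2)\},$$
the function $F^\circ$ agrees with $F_{W\cdot A_i\cdot A_j}$ on all pairs that avoid $A_k$. Conditions 2 and 4 therefore give
$$\sigma_1\sqsubset\sigma_2\sqsubset\sigma_3\sqsubset\sigma_1\qquad\text{under }F^\circ.$$

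This is impossible for a robust query. It is also impossible when $d=3$. In that case $F^\circ$ is the specification of Condorcet's cyclic profile
$$W\cdot[A_1A_2A_3\mid A_2A_3A_1\mid A_3A_1A_2],$$
which is an extension by condition 3.

The remaining case is a linear query with $d=2$. The three candidates are distinct, by condition 2 and irreflexivity. They are linearly ordered in the extension
$$P=W\cdot[A_1A_2A_3\mid A_3A_2A_1].$$
Under $F_P$, strings in different blocks are incomparable. Both $F_P$ and conditions 1–4 are invariant under renumbering the challengers, so we may assume that $\sigma_1\sqsubset\sigma_2\sqsubset\sigma_3$ in $P$. Now consider the extension
$$Q=W\cdot[A_3A_1A_2\mid A_2A_3A_1].$$
Here $A_1$ is above $A_3$, while $A_2$ remains incomparable with both.

On pairs avoiding $A_3$, both $F_P$ and $F_Q$ agree with the specification of $W\cdot[A_1A_2\mid A_2A_1]$. By condition 4, $\sigma_1\sqsubset\sigma_2$ still holds in $Q$. The same argument on pairs avoiding $A_1$ preserves $\sigma_2\sqsubset\sigma_3$. On pairs avoiding $A_2$, the function $F_Q$ agrees with $F_{W\cdot A_3\cdot A_1}$, so conditions 2 and 4 give $\sigma_3\sqsubset\sigma_1$ in $Q$. This cycle contradicts Step 1.

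**Analysis.** The potential starts at no more than $2^{q+1}$, and it is at least $\lambda^q$ while a challenger remains. The process therefore ends after $O(q\log q)$ moves. By Lemmas 1 and 3, each move increases $b$ by $O(nq)$. ∎

### 4.5 The Lower Bound

We first show that even one bit of the winner remains hidden.

**Theorem 3.** *Let $n$ be sufficiently large. Consider a deterministic procedure that makes at most $q$ adaptive queries, all small and permitted for $d$. There are $F_0,F_1\in\mathcal M_d^n$, with winners beginning with $0$ and $1$ respectively, and a single run of the procedure whose answers are valid for both.*

*Proof.* Start with the empty profile and the family of all subsets of $U$. This position is $0$-large. Answer each new query by Lemma 4, and repeat the earlier answer if a query is repeated. Refinement keeps all earlier answers valid.

The final position $(W,\mathcal D)$ is $b$-large for $b=O(nq^3\log q)$. Since $1/\eta=O(q^{10})$,
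$$b/\eta=O(nq^{13}\log q)=O\bigl(n^2\,2^{13n/14}\bigr)<2^{n-1}.$$
By Lemma 1(3), for each $a\in\{0,1\}$ there is a string $v_a$ beginning with $a$ such that $\{v_a\}\in\mathcal D$. The extension $W\cdot\{v_a\}$ has winner $v_a$. Let $F_a$ be its specification. ∎

*Proof of Theorem 2.* Suppose that a correct algorithm has cost $t\le2^{n/15}$, and let $\Psi$ be its output. The winner is the only $x$ with $F(x,\Psi(x))=0$. One further robust query finds it, by ordering the strings $x$ lexicographically by $(\neg F(x,\Psi(x)),x)$.

The resulting procedure makes at most $t+1\le q$ queries. Its candidates have at most $\max(t,n)\le q$ bits, and each comparison touches at most $4(t+1)\le q$ strings. It always finds the winner, contradicting Theorem 3. ∎

**Corollary 1.** *Let $n$ be sufficiently large, and consider black-box algorithms that use only queries permitted for $d$.*

1. *A deterministic algorithm that is correct on every specification $G$ satisfying $\exists y\,\forall x\;G(x,y)=1$ has cost greater than $2^{n/15}$.*
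2. *Suppose that an algorithm of cost $t\ge1$ uses $r$ random bits and succeeds with positive probability on every $F\in\mathcal M_d^n$, whichever valid answers it receives. Then $2^rt>2^{n/15}$.*

*Proof.* For part 1, given $F\in\mathcal M_d^n$, define
$$G(x,y)=[y\text{ begins with }1]\wedge\bigl([y=x]\vee F(x,y)\bigr).$$
If the winner $y^*$ begins with $1$, then $G(x,y^*)=1$ for every $x$. Otherwise the input $y^*$ has no valid output. Run the algorithm on $G$, and use a SAT call to test whether its output satisfies $G(x,\Psi(x))=1$ for all $x$. This determines the first bit of $y^*$, so cost at most $2^{n/15}$ would contradict Theorem 3.

For part 2, run the algorithm on all $2^r$ seeds. Test each output with a SAT call on $F(X,Y)\wedge\neg F(X,\Psi(X))$. Some output passes, and it yields the winner as in the proof of Theorem 2. If $2^rt\le2^{n/15}$, this uses at most $2^r(t+2)+1\le q$ small queries, again contradicting Theorem 3. ∎

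## 5 The Power of Sampling and Synthesis

We now show that the hard specifications become easy with the next resource in the hierarchy. We then draw the consequences for symmetric alternation.

### 5.1 When the Oracles Suffice

The following upper bounds are elementary. Part 3 is a special case of the sampling arguments cited in Section 3.1.

**Proposition 1.** *The winner of $F\in\mathcal M_d^n$, and hence a Skolem function, can be found*

1. *with one linear query if $d=1$;*
2. *with one partial query if $d=2$;*
3. *in expected polynomial time with randomness and an NP oracle, for each $d\le3$.*

*Proof.* For parts 1 and 2, query the relation $F$ itself. It is a strict linear order when $d=1$ and a strict partial order when $d=2$. In both cases the winner is its only maximal element.

For part 3, start with $S=U$. Repeatedly draw $v$ uniformly from $S$ and replace $S$ by $\{y\in S:F(v,y)=1\}$. Uniform sampling of the satisfying assignments of a circuit takes expected polynomial time with an NP oracle (Bellare, Goldreich, and Petrank 2000), and it uses the circuit as a black box.

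The values $F(x,y)$ and $F(y,x)$ are never both $1$, so each round at least halves the expected size of $S$. The expected number of rounds is therefore $O(n)$. The set becomes empty exactly when the winner is drawn. ∎

### 5.2 Synthesis Simulates Linear Optimization

**Proposition 2.** *A linear query can be answered deterministically with three calls to any procedure that returns a Skolem circuit for each specification having a constant Skolem function.*

*Proof.* A specification with no inputs always has a constant Skolem function. The procedure therefore finds satisfying assignments of satisfiable circuits. Use the first call to search for a violation of the linear order axioms.

If there is none, the specification $[X\sqsubset Y]$ has the greatest candidate as a constant Skolem function. The second call returns some Skolem circuit $\Psi$ for it. The greatest candidate is the only $x$ for which $x\sqsubset\Psi(x)$ fails, and the third call finds it. ∎

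Together with Theorem 2, this shows that in the black-box setting, synthesis with image size one is strictly harder than the linear ordering principle.

### 5.3 Separating Ordering from Symmetric Alternation

Relative to an oracle $O$, machines may query $O$, and the circuits in their optimization queries may contain $O$-gates. A machine must be correct for all valid answers to those queries.

**Theorem 4.**

1. *Relative to some oracle, a unary language in $\mathsf{S_2P}$ is not decidable in deterministic polynomial time with linear and partial queries. In particular, relative to this oracle, $\mathsf{S_2P}\not\subseteq\mathsf{P^{LOP}}$ and $\mathsf{L_2P}\subsetneq\mathsf{S_2P}$.*
2. *Relative to some oracle, $\mathsf{L_2P}\subsetneq\mathsf{P^{LOP}}$.*

*Proof.* In both parts, the oracle encodes one function $F_n:\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$ for each $n\ge1$.

For part 1, every $F_n$ will belong to $\mathcal M_3^n$. Let
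$$L=\{1^n:\text{the winner of }F_n\text{ begins with }1\}.$$
The two provers send strings $x$ and $y$. The verifier outputs the first bit of $y$ if $F_n(x,y)=1$, and the first bit of $x$ otherwise. If either prover sends the winner, the verifier outputs the winner's first bit. Hence $L\in\mathsf{S_2P}$ relative to the oracle.

Enumerate the polynomially clocked machines. For a machine with clock $p$, choose $n$ larger than every length fixed so far, and large enough that Theorem 3 applies and $p(n)\le2^{n/15}$. At every other unfixed length up to $\max(n,p(n))$, use three copies of the lexicographic order.

On input $1^n$, the machine is now a procedure that makes at most $q$ small queries about $F_n$. Theorem 3 gives one run that is valid for two choices of $F_n$, and these choices disagree on whether $1^n\in L$. Select the one for which the run's output is wrong. Later stages do not affect this run.

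For part 2, allow each $F_n$ to be arbitrary, and let
$$L'=\{1^n:F_n\text{ is a strict linear order whose greatest element begins with }1\}.$$
One linear query decides $L'$. Enumerate the polynomially clocked comparison procedures that might place $L'$ in $\mathsf{L_2P}$, together with their polynomial bounds on candidate length. For each one, choose a fresh $n$ and fix the other lengths as before.

If some choice of $F_n$ makes its relation on input $1^n$ fail to be a strict linear order, make that choice. This disqualifies the procedure. Otherwise the reversed relation is a small robust query. By Theorem 3 with $d=1$, it has the same greatest candidate for two members of $\mathcal M_1^n$ whose winners begin with different bits. The procedure is wrong for one of them, and we choose that one. ∎

Part 2 shows that the equivalence of the two definitions discussed in Section 3.2 has no relativizing proof. It makes no claim about the unrelativized classes.

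## 6 Conclusion

Juba and Meel showed that an NP oracle is necessary for efficient synthesis and that, with randomness, it suffices for specifications with small images. We have shown that black-box algorithms cannot trade this randomness for optimization. The obstruction appears already at image size one, and it persists for an oracle that returns a maximal element of any partial order. Approximate counting is known to suffice for the same specifications. The proof also separates $\mathsf{L_2P}$ from $\mathsf{S_2P}$ relative to an oracle.

Our bounds do not address algorithms that use many random bits but return the same circuit on most runs. Whether every specification with a small image admits such reproducible synthesis, in polynomial time with an NP oracle, is a question we leave open.
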